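# The Lazy Optimum: What Boolean Matrix Factorization Makes of Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean matrix factorization (BMF) lowers its approximation error with every additional tile, even if the data is pure noise. We determine by how much, and what the optimal factorization looks like. Let the data be an $m\times n$ Bernoulli matrix with parameter $p$ and $n\le m$. For $p<1/3$, with high probability and at every rank $r\le n$, every minimizer of the error simply copies $r$ rows or columns. The threshold $1/3$ is sharp. For every $p<1/2$, the optimal error falls by $(\gamma(p)+o(1))m$ per tile, up to ranks linear in $n$, where $\gamma(p)$ is the largest expected positive part of a biased random walk after a fixed number of steps. For $p>1/2$, in contrast, overlapping tiles fit the noise as well as the counting bound permits. The results identify the error reduction which a small true tile must offer to compete with a false one.

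## 1 Introduction

A data miner who raises the rank of a factorization sees the error decrease. To judge whether a discovery has been made, she needs to know the decrease that noise alone would have produced.

Hess, Piatkowski and Morik [1] approach false discoveries one tile at a time. They bound the probability that Bernoulli noise contains a dense tile. They also show that every tile of an error-minimizing factorization is at least $1/2$-dense on the area which no other tile covers. This suggests a question about the factorization as a whole: *if the data is only noise, what is the minimizer, and how much does it explain?*

Bounds on single tiles do not answer this, because tiles can cooperate. A zero covered by many tiles is paid for only once, so a union of tiles can be worth more than the sum of its parts. Counting all factorizations accounts for cooperation, but is wasteful. On a square matrix with $10\%$ noise, it allows an error reduction of $0.63m$ per tile, whereas the true value turns out to be $0.1m$.

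Our contributions are:

- a sharp inequality showing that, among all families of $N$ sets, disjoint ones are best at fitting noise with negative mean (Section 3);
- the asymptotic optimal error on Bernoulli noise with $p<1/2$, for all matrix shapes and up to linear rank (Section 4);
- an exact description of the minimizers for $p<1/3$, at every rank (Section 5);
- the opposite behavior for $p>1/2$ (Section 6), and consequences for rank selection and false discoveries (Section 7).

## 2 Background

Throughout, $p\in(0,1)$ is fixed, $q=1-p$, and $1\le n\le m$. Limits refer to $m\to\infty$, where $n$ may depend arbitrarily on $m$. We write w.h.p. for "with probability tending to one", and $x_+=\max\{x,0\}$. A *Bernoulli matrix* has independent binary entries which equal one with probability $p$. A *line* is a row or a column. For $\delta\le1/2$, an $m$-element set has at most $e^{h(\delta)m}$ subsets of size at most $\delta m$, where $h$ is the binary entropy in nats.

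### 2.1 Boolean Matrix Factorization

Given $D\in\{0,1\}^{m\times n}$, we consider the problem studied in [1]:
$$L_r=\min\big\{|D-Y\odot X^\top| : X\in\{0,1\}^{n\times r},\ Y\in\{0,1\}^{m\times r}\big\}.\tag{P}$$
Here $\odot$ is the Boolean product and $|\cdot|$ the entrywise 1-norm. We identify a *tile* with the possibly empty rectangle $R\times C$ which it covers. The ones of $Y\odot X^\top$ then form a union $U$ of $r$ tiles.

Let $U^+$ and $U^-$ count the ones and zeros of $D$ in $U$. The error of the factorization is $|D|-W(U)$, where $W(U)=U^+-U^-$. Hence the optimal *gain* $G_r=|D|-L_r$ is the maximum of $W(U)$ over all unions of $r$ tiles.

### 2.2 Weights and Random Walks

We will also need to discount covered zeros. For $w\in(0,1]$, let $W_w(U)=U^+-wU^-$. In a Bernoulli matrix, a cell then has weight $1$ with probability $p$ and weight $-w$ otherwise. Except in Section 6, we assume that the mean weight is negative:
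$$\mu_w:=wq-p>0.$$
Let $S_a$ be a sum of $a$ independent weights.

**Definition 2.1 (noise gain).** We set
$$\gamma_w=\max_{a\ge1}\mathbb E\,(S_a)_+,\qquad \Phi(\lambda)=\sup_{a\ge0}\mathbb E\,e^{\lambda(S_a)_+}.$$
For $w=1$ we write $\gamma$ and $\mu=1-2p$, and denote the smallest maximizing $a$ by $\kappa$.

Fix $\lambda_0>0$ such that $\rho:=\mathbb Ee^{\lambda_0S_1}<1$. Markov's inequality gives
$$\mathbb P(S_a\ge x)\le\rho^ae^{-\lambda_0x}.\tag{1}$$
Thus $\mathbb E(S_a)_+^k\le\rho^ak!/\lambda_0^k$. In particular, the maximum defining $\gamma_w$ exists, and expanding the exponential yields
$$\Phi(\lambda)\le\exp\big(\lambda\gamma_w+2\lambda^2/\lambda_0^2\big)\qquad(0\le\lambda\le\lambda_0/2).\tag{2}$$

## 3 Bounding the Gain of Fixed Patterns

If the patterns $X$ are fixed, each row selects the best union of patterns. Overlap can help here. For $w=1$, each of the patterns $\{1,2\}$ and $\{1,3\}$ alone has expected gain $2p^2$ per row, while together they have $4p^2+\mu p^2$. Nevertheless, no family beats the best disjoint one.

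### 3.1 Unions of Given Sets

**Lemma 3.1.** *Give the elements of a finite set independent weights as in Section 2.2, and write $\xi(A)$ for the total weight of a subset $A$. Let $A_1,\dots,A_N$ be fixed subsets, and let $f$ be the largest weight of a union of some of them, the empty union included. Then*
$$\mathbb Ef\le\gamma_wN\qquad\text{and}\qquad\mathbb Ee^{\lambda f}\le\Phi(\lambda)^N\quad(0\le\lambda\le\lambda_0/2).$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Let $f'$ be the corresponding maximum for $A_1,\dots,A_{N-1}$. Among the unions of these $N-1$ sets, let $V$ maximize $\xi(V\setminus A_N)$, with ties broken by a fixed order. Then $V$ depends only on the weights outside $A_N$, and $V\cup A_N$ is a best union which uses $A_N$. With $Z=\xi(A_N\setminus V)$, we have
$$f=\max\{f',\ \xi(V)+Z\},\qquad \xi(V)\le f'.$$
It follows that
$$f-f'\le Z_+,\qquad e^{\lambda f}-e^{\lambda f'}\le e^{\lambda\xi(V)}\big(e^{\lambda Z_+}-1\big).$$

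Condition on the weights outside $A_N$. Now $V$ is fixed, $Z$ is distributed as $S_a$ with $a=|A_N\setminus V|$, and $Z$ is independent of $\xi(V)$. Therefore $\mathbb Ef\le\mathbb Ef'+\gamma_w$, and
$$\mathbb Ee^{\lambda f}\le\mathbb Ee^{\lambda f'}+(\Phi(\lambda)-1)\,\mathbb Ee^{\lambda\xi(V)}\le\Phi(\lambda)\,\mathbb Ee^{\lambda f'}.\qquad\blacksquare$$

Disjoint sets of the maximizing size attain the first bound. The second bound gives a tail estimate which does not depend on the sizes of the sets.

**Corollary 3.2.** *For every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, whenever $N\le2M$,*
$$\mathbb P(f\ge\gamma_wN+\varepsilon M)\le e^{-c(\varepsilon)M}.$$

*Proof.* By Lemma 3.1 and (2), the probability is at most $\exp(-\lambda\varepsilon M+4M\lambda^2/\lambda_0^2)$. Take $\lambda=\min\{\lambda_0/2,\ \varepsilon\lambda_0^2/8\}$ and $c(\varepsilon)=\lambda\varepsilon/2$. ∎

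### 3.2 The Best Pattern Size

**Lemma 3.3.** *Let $p<1/2$.*

*(a) We have $\gamma\le\kappa\mu$.*

*(b) If $p\le1/3$, then $\kappa=1$ and $\gamma=p$. If $p>1/3$, then $\gamma\ge3p^2>p$.*

*(c) If $p<1/3$, there is $w<1$ with $\gamma_w=p<\mu_w$.*

*Proof.* Let $w=1$, write $S_a=\xi_1+\dots+\xi_a$, and put $g_a=\mathbb E(S_a)_+$. For odd $b$,
$$(S_{b+1})_+-(S_b)_+=\xi_{b+1}\mathbf 1\{S_b>0\},\qquad (S_{b+2})_+-(S_{b+1})_+=\xi_{b+2}\mathbf 1\{S_{b+2}>0\}.$$
The first difference has expectation $-\mu\,\mathbb P(S_b>0)<0$, so every maximizer is odd. By symmetry among the summands, the second has expectation $g_{b+2}/(b+2)$. Together,
$$g_{b+2}-g_b=\frac{g_b-(b+2)\mu\,\mathbb P(S_b>0)}{b+1}.\tag{3}$$

(a) Maximality and (3) give $\gamma\le(\kappa+2)\mu\,\mathbb P(S_\kappa>0)$. For $\kappa\ge3$, this suffices because $\mathbb P(S_\kappa>0)<1/2$. For $\kappa=1$, it reads $p\le3\mu p$, whence $p\le1/3\le\mu$.

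(b) Let $p\le1/3$ and $b=2l+1$. For $0\le i\le l$,
$$\frac{\mathbb P(S_b=2i+3)}{\mathbb P(S_b=2i+1)}=\frac{l-i}{l+2+i}\cdot\frac pq\le z:=\frac l{2l+4}.$$
Given that it is positive, $S_b$ is therefore stochastically dominated by the geometric distribution on $1,3,5,\dots$ with ratio $z$. Hence
$$\mathbb E[S_b\mid S_b>0]\le\frac{1+z}{1-z}=\frac{3l+4}{l+4}\le\frac{2l+3}{3}\le(b+2)\mu .$$
By (3), $g_{b+2}\le g_b$, with strict inequality if $p<1/3$. It remains to note that $g_1=p$ and $g_3=3p^2$.

(c) Fix $w_0<1$ with $\mu_{w_0}>p$. The quantity $\mathbb E(S_a)_+$ is continuous and nonincreasing in $w$, and equals $p$ for $a=1$. By (1) at $w_0$, it is below $p$ for all large $a$, uniformly in $w\in[w_0,1]$. The finitely many remaining $a\ge2$ satisfy $g_a<p$, so any $w$ close enough to one works. ∎

## 4 The Optimal Error on Noise

The minimizer of (P) also chooses its patterns after seeing the data. On a square matrix, a union bound over all patterns costs an amount of the same order as the entire gain. We avoid this cost by describing each factorization through a short *record*, after which only the choice of a union of fixed sets remains.

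For large ranks, the record comes from the bipartite form of Szemerédi's regularity lemma [2, 3]. Given $U\subseteq[m]^2$, a block $R\times C$ is *$\theta$-regular* if the density of $U$ in every sub-block with at least $\theta|R|$ rows and $\theta|C|$ columns differs by at most $\theta$ from its density in the block. The lemma provides, for each $\theta>0$, a number $K$ with the following property. For all large $m$ and every $U$, the rows and the columns can each be partitioned into at most $K$ classes so that the irregular blocks have total area at most $\theta m^2$.

**Lemma 4.1.** *Let $\varepsilon>0$. In an $m\times m$ Bernoulli matrix, w.h.p., for all $1\le r\le m$, every union $U$ of $r$ tiles satisfies*
$$W_w(U)\le(\gamma_w+2\varepsilon)rm+(\gamma_wr-\mu_wm)_+\,m.$$

*Proof.* Put $c=c(\varepsilon)$. Choose $\delta\in(0,1/2)$ with $h(\delta)\le c/2$, and then $\alpha>0$ with $\alpha\ln4<\delta^2\ln(1/\rho)$.

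*Case 1: $r\le\alpha m$.* There are at most $4^{\alpha m^2}$ unions of at most $\alpha m$ tiles. By (1), w.h.p. all those with $|U|\ge\delta^2m^2$ have negative weight.

In any other union, each tile has a side of size at most $\delta m$. Record this side, and whether it consists of rows or of columns. There are at most $(2e^{h(\delta)m})^r$ records. A tile with recorded column set $C$ is a union of some of the $m$ sets $\{j\}\times C$, and likewise for a recorded row set. Given the record, $U$ is thus a union of some of $rm$ fixed sets. By Corollary 3.2 with $M=rm$, the probability that some such $U$ has weight above $(\gamma_w+\varepsilon)rm$ is at most $(2e^{-cm/2})^r$. The sum over $r\ge1$ tends to zero.

*Case 2: $r>\alpha m$.* Choose $\theta\in(0,1/2)$ with $3h(\theta)\le c/2$ and $(\gamma_w+3/\alpha)\theta\le\varepsilon$. Apply the regularity lemma to $U$. Let the *core* $F$ be the union of those blocks which are irregular or in which $U$ has density at least $1-\theta$. Then $|F\setminus U|\le2\theta m^2$. All weights are at least $-1$, so
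$$W_w(U)\le W_w(F)+W_w(U\setminus F)+2\theta m^2.\tag{4}$$
There are only $e^{O(m)}$ possible cores. By Hoeffding's inequality, w.h.p. all of them satisfy
$$W_w(F)\le-\mu_w|F|+\theta m^2.\tag{5}$$

Consider one of the tiles, $R\times C$. Let $I$ be the union of those row classes of which $R$ contains at least a $\theta$-fraction, and define $J$ in the same way from $C$. The remainders $R_0=R\setminus I$ and $C_0=C\setminus J$ have size at most $\theta m$.

A regular block within $I\times J$ has a sufficiently large sub-block of density one, so its own density is at least $1-\theta$. Thus $I\times J\subseteq F$. From $(m-|I|)(m-|J|)\ge0$ we obtain
$$|I|+|J|\le m+|F|/m.\tag{6}$$
Moreover, $(R\times C)\setminus F$ is a union of some of the sets
$$(\{j\}\times C_0)\setminus F\quad(j\in I\cup R_0),\qquad (R_0\times\{i\})\setminus F\quad(i\in J),$$
namely of those with $j\in R$ and $i\in C\cap J$.

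Record the two partitions, the core, and $(I,J,R_0,C_0)$ for every tile. Since $r>\alpha m$, for large $m$ the number of records is at most
$$K^{2m}\,2^{K^2}\big(4^Ke^{2h(\theta)m}\big)^r\le e^{3h(\theta)rm}\le e^{crm/2}.$$
Given the record, $U\setminus F$ is a union of some of $N$ fixed sets. Here $N\le2rm$, and (6) gives $N\le r(m+|F|/m+\theta m)$. By Corollary 3.2 and a union bound over all records and ranks, w.h.p.
$$W_w(U\setminus F)\le\gamma_wr\,(m+|F|/m+\theta m)+\varepsilon rm .$$
Inserting this and (5) into (4) yields
$$W_w(U)\le(\gamma_w+2\varepsilon)rm+(\gamma_wr/m-\mu_w)|F|.$$
The claim follows from $0\le|F|\le m^2$. ∎

The last display expresses a trade-off. A shared core lets each tile exploit rows and columns at once, but it costs $\mu_w$ per cell. In the following range of ranks, it never pays.

**Theorem 4.2.** *Let $D$ be an $m\times n$ Bernoulli matrix with $p<1/2$. W.h.p., uniformly for $1\le r\le n/\kappa$,*
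$$L_r=|D|-(\gamma+o(1))\,rm.$$
*In particular, for $p\le1/3$ we have $L_r=|D|-(p+o(1))rm$ for all $r\le n$.*

*Proof.* Extend $D$ to an $m\times m$ Bernoulli matrix. Lemma 3.3(a) gives $\gamma r\le\mu n\le\mu m$, so Lemma 4.1 with $w=1$ yields $G_r\le(\gamma+o(1))rm$.

Conversely, fix $\lfloor n/\kappa\rfloor$ disjoint groups of $\kappa$ columns. Each group forms a tile together with the rows in which it has a majority of ones. The weight of this tile is a sum of $m$ independent copies of $(S_\kappa)_+$. By Hoeffding's inequality, w.h.p. all these weights are $(\gamma+o(1))m$. ∎

For example, at $p=0.4$ the best patterns have $\kappa=9$ items, and $\gamma\approx0.523$.

## 5 The Minimizers on Sparse Noise

In this section $p<1/3$. We pass from the asymptotic value of (P) to its exact solutions.

### 5.1 Typical Matrices

We regard $D$ as the first $n$ columns of an $m\times m$ matrix $B$, and take $w<1$ from Lemma 3.3(c). We fix, in this order, an integer $K$, numbers $\beta>0$ and $\delta\in(0,1/2)$, an integer $b\ge2$, and $\eta>0$, such that
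$$q^K<\tfrac18,\qquad \beta<\min\big\{\tfrac p4,\tfrac1{8K}\big\},\qquad 4h(\delta)\le\tfrac\beta3,\qquad p^b<\tfrac\delta2,\qquad \eta<\min\big\{\tfrac\delta{2b},\tfrac p{12b^2}\big\}.$$
A tile is *small* if it is empty or both of its sides have size at most $\delta m$. W.h.p., a Bernoulli matrix $B$ has the following properties, with uniform error terms.

- **(T1)** Every union $U$ of $t\le m$ tiles has $U^+-wU^-\le(p+o(1))tm$.
- **(T2)** On any $a\le\max\{b,K\}$ distinct columns, each binary pattern with $x$ ones occurs in $(p^xq^{a-x}+o(1))m$ rows. The same holds with rows and columns exchanged.
- **(T3)** Every union $U$ of $t\ge1$ small tiles has $W(U)\le(4h(\delta)+o(1))tm$.
- **(T4)** Every rectangle $R\times C$ contains $p|R||C|+o(m^2)$ ones, and every row of $D$ contains $pn+o(m)$ ones.

Property (T1) follows from Lemmas 3.3(c) and 4.1. Properties (T2) and (T4) follow from Hoeffding's inequality and a union bound. For (T3), a fixed $U$ has $\mathbb E(q/p)^{W(U)}=1$, so $\mathbb P(W(U)\ge x)\le2^{-x}$ for $x\ge0$, and there are at most $e^{2h(\delta)tm}$ unions to consider.

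All four properties survive the alteration of $o(m)$ entries. We call $B$ *typical* if it has them. The rest of the argument is deterministic.

**Lemma 5.1.** *There is $c_0>0$ such that the following holds for typical $B$ and large $m$. Let $U$ be a union of $t$ tiles, $1\le t\le m$, none of which is contained in a line. If $W(U\cap\ell)\ge0$ for every line $\ell$, then $W(U)\le(p-c_0)tm$.*

*Proof.* Otherwise there is a sequence of such unions with $m\to\infty$ and $W(U)\ge(p-o(1))tm$. Since $W_w(U)=W(U)+(1-w)U^-$, property (T1) implies
$$U^-=o(tm),\qquad U^+\ge(p-o(1))tm.\tag{7}$$
Call a line *dirty* if $U$ covers at least $\eta m$ of its zeros. By (7), there are $o(t)$ dirty lines. *Trim* the tiles by deleting all dirty lines from them. This removes $o(tm)$ cells from $U$.

*Step 1: the shape of trimmed tiles.* Consider a trimmed tile $R\times C$ which is not small. By symmetry, suppose that $|R|>\delta m$. Pick $a=\min\{|C|,b\}$ of its columns. Each has fewer than $\eta m$ zeros within $R$, so (T2) gives
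$$|R|\le(p^a+a\eta+o(1))m.$$
This excludes $a=b$. If $2\le a<b$, the area of the tile is at most
$$(2p^2+b^2\eta+o(1))m\le\tfrac34pm\le(p-\beta)m.$$
If $a=1$, the tile is contained in a line.

*Step 2: many lines are copied.* Call a line *copied* if it contains a trimmed tile with at least $(p-\beta)m$ ones. Let $t_0$ be the number of copied lines. They hold at most $t_0(p+o(1))m$ ones.

Distinct copied lines are witnessed by distinct tiles. Hence at most $t-t_0$ trimmed tiles are neither small nor contained in a copied line. By Step 1, each of these covers at most $(p-\beta)m$ ones. By (T3) and (7), the small trimmed tiles together cover at most $(4h(\delta)+o(1))tm$ ones. Consequently,
$$(p-o(1))t\le pt_0+(p-\beta)(t-t_0)+\tfrac\beta3t,$$
and $t_0\ge t/2$ for large $m$. By symmetry, we may assume that at least $t/4$ columns are copied.

*Step 3: some column is overloaded.* For each copied column $i$, take a witnessing tile in its untrimmed form. Its rows include all but $(\beta+o(1))m$ of the rows in which column $i$ has a one. By hypothesis, it also has a column $i'\ne i$. By (T2), the tile covers at least $(pq-\beta-o(1))m>\eta m$ zeros of column $i'$. Thus $i'$ is dirty.

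There are at least $t/4$ copied columns but only $o(t)$ dirty ones. Hence a single column $i'$ is chosen by $K$ distinct copied columns. Applying (T2) to these $K$ columns, we see that at most $(q^K+K\beta+o(1))m$ cells of $i'$ are uncovered. The whole column has weight $(-\mu+o(1))m$, and $\mu>1/3$. Its covered part therefore has weight at most $(-\frac13+\frac14+o(1))m<0$, a contradiction. ∎

### 5.2 Removing Lines from a Minimizer

**Lemma 5.2.** *Let $B$ be typical, and let $U$ be the union of the tiles of a minimizer of (P) for $D$, at rank $r\le n$. Let $\Lambda$ consist of $u$ rows and $v$ columns of $D$, and suppose that $u+v$ designated tiles are contained in the union of these lines. Let $U'$ be the union of the other $t=r-u-v$ tiles, restricted to the submatrix $D'$ obtained by deleting $\Lambda$. Then:*

*(a) On $\Lambda$, the set $U$ consists exactly of the ones of $D$, and $U'$ is an optimal union of $t$ tiles in $D'$.*

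*(b) We have $u(m-n+v)=o(m^2)$ and $W(U')\ge(p-o(1))tm$.*

*Proof.* One can cover exactly the ones on $\Lambda$ with $u+v$ tiles and add any $t$ tiles within $D'$. Optimality of $U$ gives (a).

By (T4), the lines of $\Lambda$ hold $p(vm+u(n-v))+o(m^2)$ ones. By (T1), $W(U')\le ptm+o(m^2)$. Comparing $U$ with the factorization which copies $r$ columns, we find
$$p(u+v+t)m\le p\big(vm+u(n-v)+tm\big)+o(m^2).$$
This is the first claim of (b). It implies $\min\{u,\ m-n+v\}=o(m)$.

The matrix $D'$ has at least $t$ columns, each lacking $u$ cells of a column of $B$. It also has at least $t$ rows, each lacking $m-n+v$ cells of a row of $B$. By (T2), copying either $t$ columns or $t$ rows of $D'$ gains $(p-o(1))tm$. By (a), $U'$ gains at least as much. ∎

**Theorem 5.3.** *Let $p<1/3$ and $k_m=o(m)$. W.h.p., an $m\times n$ Bernoulli matrix has the following property. For every matrix $D$ which differs from it in at most $k_m$ entries, every $1\le r\le n$, and every minimizer $(X,Y)$ of (P):*

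*(i) There are $r$ lines such that $Y\odot X^\top$ equals $D$ on these lines and is zero elsewhere.*

*(ii) Every tile is contained in a single line and has at least $(p-o(1))m$ cells.*

*(iii) If $n\le(1-\varepsilon)m$ for a fixed $\varepsilon>0$, the lines in (i) are $r$ columns with the largest sums.*

*Proof.* We may assume that $B$ is typical and $m$ is large.

(i) Choose a largest set $\Lambda$ of lines whose union contains at least $|\Lambda|$ tiles. The empty set qualifies, so $\Lambda$ exists. Designate $|\Lambda|$ such tiles, and suppose that $t=r-|\Lambda|\ge1$.

After restriction to $D'$, none of the other $t$ tiles is contained in a line, since that line could be added to $\Lambda$. Every line meets $U'$ in nonnegative weight, since otherwise deleting it from these tiles would improve $U'$. Lemma 5.1 now contradicts Lemma 5.2(b). Hence $|\Lambda|=r$, and Lemma 5.2(a) gives (i).

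(ii) Suppose that exactly $t\ge1$ tiles are not contained in a line, and let $U''$ be their union. Choose $r-t$ distinct lines whose union contains the remaining tiles, adding arbitrary lines if necessary. By (i), $U''$ covers no zero. Lemma 5.2(b) therefore gives $W(U'')\ge(p-o(1))tm$, while Lemma 5.1 gives $W(U'')\le(p-c_0)tm$. This contradiction shows that every tile lies in a line. The size bound for a given tile follows from Lemma 5.2(b), applied to $r-1$ lines containing the other tiles.

(iii) Let $u$ be the number of rows among the lines in (i). Lemma 5.2(b) gives $u=o(m)$. If $u\ge1$, some column is unused. Exchanging a row for this column loses at most $pn+o(m)$ ones and wins at least $pm-o(m)$, contrary to optimality. So all the lines are columns, and optimality selects those with the largest sums. ∎

The threshold cannot be raised. For $1/3<p<1/2$ and $r\le n/3$, majority tiles on disjoint triples of columns gain $(3p^2+o(1))rm$. Any $r$ lines gain at most $(p+o(1))rm$, which is less.

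## 6 Comparison with Dense Noise

A Bernoulli matrix with $p>1/2$ is a single true tile, damaged by negative noise. Its natural rank-one model is the all-ones matrix, whose error is the number $Z$ of zeros. Additional tiles can be spent on splitting this tile, and now overlap is as useful as it could possibly be.

**Theorem 6.1.** *Let $D$ be an $m\times n$ Bernoulli matrix with $p>1/2$. If $r\to\infty$ and $r=o(n)$, then w.h.p.*
$$L_r=Z-(1+o(1))\frac{r(m+n)}{\log_2(p/q)}.$$

*Proof.* Put $\sigma=\log_2(p/q)$ and fix a small $\varepsilon>0$. Give zeros the score $+1$ and ones the score $-1$. The error of a factorization is $Z$ minus the score of its uncovered cells. For the score $\zeta$ of any fixed set, $\mathbb E\,2^{\sigma\zeta}=1$. By Markov's inequality, the probability that one of the $2^{r(m+n)}$ factorizations achieves the score $(1+\varepsilon)r(m+n)/\sigma$ is at most $2^{-\varepsilon r(m+n)}$.

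For the converse, let $T_a$ be the score of $a$ cells and $\nu=p-q$. We have $\mathbb P(T_a=x)=2^{-\sigma x}\,\mathbb P(T_a=-x)$, and $-T_a/a\to\nu$ in probability. For large $a$, this gives
$$\mathbb P\big(T_a\ge(1-\varepsilon)\nu a\big)\ge\tfrac12\,2^{-\sigma(1+\varepsilon)\nu a}.$$
Fix a large even number $s$, and put
$$N=\binom s{s/2},\qquad a=\Big\lfloor\frac{(1-\varepsilon)\log_2N}{\sigma\nu}\Big\rfloor.$$
The probability above is at least $N^{-1+\varepsilon^2}/2$. So the maximum of $N$ independent copies of $T_a$ reaches $(1-\varepsilon)\nu a$ with probability tending to one as $s$ grows. This maximum is always at least $-a$. For sufficiently large $s$, its expectation is therefore at least $(1-3\varepsilon)s/\sigma$.

Form $\lfloor(r-1)/s\rfloor$ teams of $s$ tiles. Assign to each team $N$ groups of $a$ columns and $N$ groups of $a$ rows, both indexed by the $s/2$-subsets of the team. All groups are disjoint, which is possible because they occupy only $O(r)=o(n)$ lines. Call the other lines *ordinary*. One extra tile covers all cells whose row and column are both ordinary.

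A line in the group indexed by $A$ joins exactly those tiles of its team which are not in $A$. An ordinary row selects, for each team, the column group in which it has the highest score, and joins the tiles in the index $A$ of that group. In this row, the group indexed by $A'$ remains uncovered if and only if $A\subseteq A'$, that is, $A=A'$. Ordinary columns treat the row groups in the same way.

Apart from $O(r^2)=o(rm)$ cells which lie in no ordinary line, the uncovered score is a sum of $(1-o(1))(m+n)r/s$ independent bounded maxima as above. By the law of large numbers, it is w.h.p. at least $(1-4\varepsilon)r(m+n)/\sigma$. ∎

On a square matrix, each tile thus explains $0.1m$ entries of $10\%$ positive noise, but about $0.63m$ entries of $10\%$ negative noise.

## 7 Consequences for False Discoveries

### 7.1 Rank Selection

Theorem 4.2 shows that the optimal error curve of sparse noise is asymptotically a straight line. Its slope is the critical penalty for rank selection.

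**Corollary 7.1.** *Let $D$ be a Bernoulli matrix with $p<1/2$. For fixed $\tau$, select $r\in\{0,\dots,\lfloor n/\kappa\rfloor\}$ by minimizing $L_r+\tau rm$. W.h.p., the selected rank is $0$ if $\tau>\gamma$, and it is $(1-o(1))\lfloor n/\kappa\rfloor$ if $\tau<\gamma$.*

*Proof.* The objective equals $|D|+(\tau-\gamma+o(1))rm$, uniformly in $r$. ∎

### 7.2 Competition between True and False Tiles

The same constant governs data with a small planted structure. To first order, each tile either works on the structure or collects $\gamma m$ from the noise.

**Theorem 7.2.** *Let $p<1/2$, and let $T$ be a fixed block with $o(m)$ rows and $o(m)$ columns. Let $D$ equal an arbitrary binary matrix $D_T$ on $T$ and a Bernoulli matrix elsewhere. Suppose that $r=o(m)$ and that at least $\kappa r$ columns avoid $T$. Then w.h.p.*
$$G_r(D)=\max_{0\le s\le r}\big\{G_s(D_T)+\gamma(r-s)m\big\}+o(rm).$$

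*Proof.* For the lower bound, combine $s$ optimal tiles within $T$ with $r-s$ majority tiles on columns which avoid $T$.

For the upper bound, let $U$ be optimal. Then $W(U\setminus T)\ge0$, since all tiles could be restricted to $T$. By (1) and a union bound over at most $4^{rm}$ factorizations, w.h.p. $|U\setminus T|\le C_1rm$ for a constant $C_1$.

Given $\varepsilon>0$, choose $\delta\in(0,1/2)$ with $4h(\delta)\le\min\{c(\varepsilon),\lambda_0\varepsilon\}$. Let $s$ be the number of tiles which are small with respect to this $\delta$. Every column of a tile with more than $\delta m$ rows contains at least $\delta m/2$ cells of $U\setminus T$. Hence all these tiles together use at most $2C_1r/\delta=o(m)$ columns. The same holds with rows and columns exchanged. So every non-small tile has a side of size at most $\delta m$, and the non-small tiles together cover only $o(rm)$ cells of $T$. It follows that
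$$W(U\cap T)\le G_s(D_T)+o(rm).$$

Record the small tiles completely, and the short side of every other tile. There are at most $(3e^{2h(\delta)m})^r$ records. Given the record, the part $F$ of the small tiles outside $T$ is fixed. The set $U\setminus(T\cup F)$ is a union of some of at most $(r-s)m$ fixed sets. Inequality (1), Corollary 3.2 and a union bound give, w.h.p.,
$$W(F)\le\varepsilon rm,\qquad W\big(U\setminus(T\cup F)\big)\le\gamma(r-s)m+\varepsilon rm.$$
Adding the three estimates completes the proof. ∎

In the relaxed definition of [1], a tile is a false discovery if at most a prescribed fraction of its cells belongs to the planted product.

**Corollary 7.3.** *Let $D$ consist of a planted Boolean product with $o(m)$ ones, positive Bernoulli noise with $p<1/3$, and arbitrary negative noise. Prescribe any fixed positive fraction. W.h.p., at every rank $1\le r\le n$, every tile of every minimizer of (P) is a false discovery.*

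*Proof.* The matrix $D$ differs from the positive noise matrix in $o(m)$ entries. By Theorem 5.3(ii), each tile has at least $(p-o(1))m$ cells, of which only $o(m)$ are planted. ∎

This happens even when the evidence for the planted structure is overwhelming. The density bound of [1] already certifies an all-ones square of side $3\ln m$. Exact minimization prefers lines of noise to such squares for all sides up to $o(\sqrt m)$, and filtering its output afterwards cannot restore them.

## 8 Related Work

Problem (P) is NP-hard [4]. Its algorithms and worst-case approximation schemes are surveyed in [5], and rank selection by description length goes back to [6]. Dan et al. [7] show that selecting columns of the data gives no approximation guarantee for BMF in the worst case. Theorem 5.3 shows that on tall, sparse noise it is exactly optimal. The noise model, the notion of a false tile and the interest in the minimizers of (P) are taken from Hess, Piatkowski and Morik [1].

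The closest probabilistic results concern single rectangles or exact covers. Sun and Nobel [8] determine the size of the largest all-ones square in a Bernoulli matrix. Park and Szpankowski [9] show that the all-ones rectangle of largest area has a bounded number of rows or columns. This is the error-free, rank-one analogue of Theorem 4.2. Pourmoradnasseri and Theis [10] extend their result and deduce that the Boolean rank of an $n\times n$ Bernoulli matrix is $(1-o(1))n$ for fixed $p\le1/2$. In these settings no zero may be covered, so a bound on one tile can be multiplied by $r$. That step fails for (P). We are not aware of an earlier determination of the optimal error, or of the minimizers, when overlapping tiles may cover zeros.

Several of our tools have familiar origins. The conditioning in Lemma 3.1 resembles the proof of the isolation lemma [11]. The use of regularity in Lemma 4.1 follows the pattern of the Ruzsa–Szemerédi argument for induced matchings [12]. The half-size subsets in Theorem 6.1 come from the factorization of the complement of the identity matrix by de Caen, Gregory and Pullman [13]. The counting bound in that theorem is the standard converse argument of rate-distortion theory.

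## 9 Conclusions

On Bernoulli noise with $p<1/3$, an optimal Boolean factorization copies lines and does nothing else. For all $p<1/2$ and ranks up to $n/\kappa$, each tile is worth $\gamma(p)\max\{m,n\}$ to first order. This is both the critical rank penalty and the gain which a small true tile has to beat. Inside a true tile, surplus rank fits the noise at the full counting rate.

Some cases remain open. We have not determined the optimal error for $1/3<p<1/2$ and $r>n/\kappa$, for $p=1/2$, or for $p>1/2$ at bounded or linear rank. The exact form of the minimizers is unknown for $p\ge1/3$. Finally, our error terms at ranks linear in $m$ rest on the regularity lemma, so they give no useful estimate of how large the matrix must be.
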